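# The Asymptotic Membership Leakage of Random Mixup on High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

#### Abstract

DPFMix publishes $T$ noisy mixtures, each of about $m$ out of $n$ records. When $m\sqrt T/n\to\nu$, it is asymptotically $\mu$-Gaussian differentially private with $\mu^2=\nu^2(e^{1/\sigma^2}-1)$, where $\sigma$ is the noise multiplier. We determine how far this value improves when the data are random and the attacker does not know the other records. In our model, a record is a bounded low-dimensional signal, such as a label and a class mean, plus a Gaussian vector whose covariance has bounded trace and vanishing operator norm. As $m,T\to\infty$ in the scaling above, the optimal membership test has a Gaussian trade-off curve. Its parameter is an explicit series in the eigenvalues of the covariance. For isotropic data of dimension $d\gg m$ with $n^{1/(k+1)}\ll d\ll n^{1/k}$, exactly the first $k$ terms of the Taylor series of $e^{1/\sigma^2}-1$ disappear. An attack based on sample cumulants collects all the remaining terms, and no attack does better.

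## 1 Introduction

A private data release is usually judged in two ways: by a differential privacy guarantee, and by the success of membership attacks. The first concerns the worst dataset and an attacker who knows every record but one. The second concerns ordinary data and one particular attack. The actual risk lies between the two, and the gap is often wide.

Random mixup is an example. DPMix (Lee et al., 2019) releases noisy averages of randomly chosen records. Li, Cao and Yao (2022) apply it to extracted features, under the name DPFMix, and analyse it with Gaussian Differential Privacy (GDP). Their recommended mixup degree has order $n/\sqrt T$. At that order their Theorem 2.1 gives

$$\mu^2=\nu^2\big(e^{1/\sigma_x^2+1/\sigma_y^2}-1\big),\qquad \nu=\lim m\sqrt T/n, \tag{1}$$

where $\sigma_x$ and $\sigma_y$ are the noise multipliers for features and labels. Their membership experiments show much less leakage than (1) allows, even without added noise.

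Two effects could explain such a gap, and (1) accounts for neither. First, the other records in a mixture act as extra noise. Second, an attacker who does not know the other records cannot tell their sampling fluctuations from the trace of the target. These fluctuations are shared by all $T$ rows, so their effect is not captured by analysing one row and composing.

In this paper we compute both effects in the limit, for high-dimensional Gaussian mixtures in the scaling of (1). The $k$-th Taylor term of (1) turns out to be the leakage through the $k$-th cumulant of the release. The first effect shrinks the exponent. The second damps each term separately.

On the negative side, the improvement is limited. If $T\asymp n^\gamma$ with $1\le\gamma<2$, ignorance of the other records costs the attacker nothing in the terms of order above $2/(2-\gamma)$. For centered isotropic data of dimension $d\gg n$, it costs nothing at all.

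On the positive side, labels and class means contribute nothing in the limit. For isotropic data with a fixed noise level, all leakage vanishes once $m\gg d$. These statements hold against all tests, but they concern random data and are not differential privacy guarantees.

## 2 Random Mixup under Membership Inference

This section specifies the release, the population and the attackers. Limits are taken as $n\to\infty$, and the dimension may depend on $n$.

**The release:** Concatenate the features and the label of each record. Divide each of these two blocks by its clipping bound times its noise multiplier, and multiply each released row by $m$. The output of DPFMix becomes $Y=(Y_1,\dots,Y_T)$, where

$$Y_t=\sum_i B_{ti}z_i+N_t,\qquad B_{ti}\sim\mathrm{Bernoulli}(q),\quad q=\frac mn,\quad N_t\sim\mathcal N(0,I). \tag{2}$$

The $B_{ti}$ and $N_t$ are independent and secret. In these units, the exponent in (1) is the largest permitted value of $|z_i|^2$. We assume the following.

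**(A1)** $m\to\infty$, $T\to\infty$ and $q\sqrt T\to\nu\in(0,\infty)$. In particular, $q\to0$.

**The population:** The target $z_0$ and the other records $z_1,\dots,z_n$ are i.i.d. and satisfy the following.

**(A2)** $z_i=\Gamma s_i+\zeta_i$. Here $s_i$ has a fixed compactly supported law on $\mathbb R^K$, and $\|\Gamma\|=O(1)$. The vector $\zeta_i\sim\mathcal N(0,\Sigma)$ is independent of $s_i$, with $\operatorname{tr}\Sigma\to u\in(0,\infty)$ and $\|\Sigma\|\to0$.

If $s_i$ is a one-hot label, this is a labelled Gaussian mixture with a common covariance. The condition number of $\Sigma$ is unrestricted.

We do not clip the records. If $\|\Sigma\|\log n\to0$, Gaussian concentration gives $|z_i|^2=|\Gamma s_i|^2+u+o_P(1)$ uniformly in $i$, and similarly within each block. Clipping just above the resulting maximal norms then changes nothing, with probability tending to one.

**The attackers:** Under $H_0$, the sum in (2) runs over $1\le i\le n$. Under $H_1$, it runs over $0\le i\le n$, with the same $q$. The *blind* attacker knows $z_0$, the population law and the parameters, and observes $Y$. The *informed* attacker also observes $z_1,\dots,z_n$.

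For either attacker, let $f_n(x)$ be the smallest type II error among tests with type I error at most $x$, given $z_0$. Following Dong et al. (2022), we compare it with $G_\mu(x)=\Phi(\Phi^{-1}(1-x)-\mu)$.

## 3 Characterizing the Leakage

### 3.1 Main Results

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and put

$$\eta_i=\frac{\lambda_i}{1+m\lambda_i},\qquad u_m=\sum_i\eta_i .$$

**Theorem 3.1.** *Assume (A1) and (A2). Then $\sup_x|f_n(x)-G_{\mu_n}(x)|\to0$ in probability over the target. For the blind attacker, $\mu_n=\mu_{\rm blind}$, where*

$$\mu_{\rm blind}^2=\sum_{k\ge1}\frac1{k!}\sum_{i_1,\dots,i_k}\frac{\nu^2\,\eta_{i_1}\cdots\eta_{i_k}}{1+n\nu^2\,\eta_{i_1}\cdots\eta_{i_k}}. \tag{3}$$

*For the informed attacker, $\mu_n=\mu_{\rm inf}$, where $\mu_{\rm inf}^2=\nu^2(e^{u_m}-1)$.*

The proof occupies Appendices B–D. Replacing the denominators in (3) by one gives $\mu_{\rm inf}^2$. They therefore measure what the attacker loses by not knowing the other records.

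Now take $T\asymp n^\gamma$, the range studied by Li et al. (2022). Then $\eta_i\le1/m\asymp n^{\gamma/2-1}$. For each $k>2/(2-\gamma)$, the denominators of order $k$ tend to one uniformly. This proves the following.

**Corollary 3.2.** *Assume (A1), (A2) and $T\asymp n^\gamma$ with $1\le\gamma<2$. Then*

$$\nu^2\sum_{k>2/(2-\gamma)}\frac{u_m^k}{k!}-o(1)\ \le\ \mu_{\rm blind}^2\ \le\ \mu_{\rm inf}^2=\nu^2\sum_{k\ge1}\frac{u_m^k}{k!}.$$

*In particular, for either attacker the leakage vanishes if and only if $u_m\to0$.*

### 3.2 Isotropic Data and Discussion

Let $\Sigma$ have $d\to\infty$ nonzero eigenvalues, all equal to $1/(\sigma^2d)$, with $\sigma>0$ fixed. Thus $\sigma$ is the noise level relative to the within-class radius, and $u=1/\sigma^2$. Formula (3) becomes

$$\mu_{\rm blind}^2=\sum_{k\ge1}\frac1{k!}\left(\frac n{d^k}+\frac{(\sigma^2+m/d)^k}{\nu^2}\right)^{-1}. \tag{4}$$

Its limits form a staircase.

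| Dimension | Limit of $\mu_{\rm blind}^2/\nu^2$ |
|---|---|
| $d\gg n$ | $e^u-1$ |
| $\sqrt n\ll d\ll n$ and $d\gg m$ | $e^u-1-u$ |
| $n^{1/(k+1)}\ll d\ll n^{1/k}$ and $d\gg m$ | $e^u-\sum_{j=0}^ku^j/j!$ |
| $d\ll m$ | $0$ |

The term $k=1$ in (4) is the classical attack on a noisy mean, and it vanishes when $d\ll n$. The release can remain vulnerable far below that dimension.

Suppose that $T\asymp n^\gamma$ as above and $d\gg m$. The lower bound in Corollary 3.2 diverges as $\sigma\downarrow0$, and an attacker can always add noise to the release. Hence vanishing or zero noise allows blind membership inference with vanishing error. At this mixup degree, the weaker threat model saves at most a constant factor in noise.

If instead $m/d\to c>0$, then $\lim\mu_{\rm inf}^2\le\nu^2(e^{1/c}-1)$ for every fixed $\sigma>0$, however small. Here mixing itself supplies the protection.

### 3.3 Comparison with Theorem 2.1 in Li et al. (2022)

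The guarantee (1) holds for every dataset. Theorem 3.1 refines it on random data in three ways.

1. The signal $\Gamma s_i$ drops out. For class labels, so does $\sigma_y$.
2. Each eigenvalue $\lambda_i$ is replaced by $\eta_i$.
3. For the blind attacker, the low-order terms are damped.

No further asymptotic improvement is possible under (A1) and (A2). If $\Gamma=0$ and $n\|\Sigma\|\to0$, then $|z_0|^2\to u$ in probability and $\mu_{\rm blind}^2\to\nu^2(e^u-1)$. The worst-case value for records of this norm is then attained on typical data by a blind attacker.

Table 4 of Li et al. (2022) reports an attack on one trained classifier, which does not bound what the release reveals. For scale, take their parameters $n=T=50000$, $m=64$, $d=6144$, $\sigma_x=\sigma_y$ and $\mu=0.5016$. Formula (4) with $\sigma=\sigma_x$ gives $\mu_{\rm blind}\approx0.25$, or an AUC near $0.57$, against a reported AUC of $0.506$. This evaluates an asymptotic formula for isotropic features and is not a measurement on theirs.

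## 4 Attacking DPFMix with Cumulants

Cumulants add over independent summands. The cumulants of a row therefore reveal power sums of the records, and the attack estimates these.

Fix an integer $J$ and put $b=\sqrt{u/J}$. Cut the ordered eigenvalues of $\Sigma$ into $J$ consecutive blocks, each with sum within $\|\Sigma\|$ of $\operatorname{tr}\Sigma/J$. Let $P_j$ project onto the eigenvectors of block $j$. Let $\Pi$ project onto $\bigoplus_jP_j(\operatorname{range}\Gamma)$. Note that $\Pi$ commutes with each $P_j$.

Set $\chi=1$ for the blind attacker and $\chi=0$ for the informed one. For $\ell\in[0,\infty)^J$ and a nonzero multi-index $\alpha\in\mathbb N^J$, define

$$w_\alpha(\ell)=\Big(\chi\, n\,\ell^\alpha+\nu^{-2}(1+m\ell)^\alpha\Big)^{-1},\qquad \mathcal M(\ell)=\sum_{\alpha\ne0}\frac{b^{2|\alpha|}}{\alpha!}\,w_\alpha(\ell). \tag{5}$$

Here $\ell^\alpha=\prod_j\ell_j^{\alpha_j}$. Let $\kappa_k=q+O(q^2)$ be the $k$-th cumulant of $\mathrm{Bernoulli}(q)$.

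**Algorithm 1: cumulant attack** (parameters $J$, $k_0$, $\varepsilon$)

1. Let $e_j'$ be the unit vector along $P_j(I-\Pi)z_0$. Put $\ell_j=\langle e_j',\Sigma e_j'\rangle$ and $y_t=(\langle e_j',Y_t\rangle)_{j\le J}$.
2. For $1\le|\alpha|\le k_0$, compute the symmetric unbiased estimate of the cumulant of order $\alpha$ of $y_t$ (Fisher's $k$-statistic). Subtract the corresponding cumulant of $\mathcal N(0,I_J)$ and divide by $\kappa_{|\alpha|}$. Call the result $\hat p_\alpha$, and set $\hat p_0=n$.
3. Define polynomials $h_\alpha$ by $\sum_\alpha \omega^\alpha h_\alpha(x)/\alpha!=\exp(\langle \omega,x\rangle-\sum_j\ell_j\omega_j^2/2)$. Obtain $\hat h_\alpha$ by replacing each monomial $x^\beta$ of $h_\alpha$ with $\hat p_\beta$. The informed attacker also subtracts $\sum_{i\ge1}h_\alpha(x_i)$, where $x_i=(\langle e_j',z_i\rangle)_{j\le J}$.
4. Reject $H_0$ for large values of $\sum_\alpha w_\alpha(\ell)\,b^{|\alpha|}\hat h_\alpha/\alpha!$, summed over $1\le|\alpha|\le k_0$ with $w_\alpha(\ell)\ge\varepsilon$.

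For large $J,k_0$ and small $\varepsilon$, the limiting performance is arbitrarily close to that in Theorem 3.1. The high-order part of the attack needs no distributional model.

**Proposition 4.1.** *Assume (A1), and let the records be deterministic. Suppose that there are unit vectors $e=e(n)$ and a fixed integer $k\ge1$ such that $x_i=\langle e,z_i\rangle$ satisfy*

$$x_0\to b_0\in\mathbb R,\qquad q\sum_{i\ge1}x_i^2\to c<\infty,\qquad\sum_{i\ge1}|x_i|^{k+1}\to0 .$$

*Then tests using only $Y,e,b_0,c,k$ and the public parameters come arbitrarily close, in the limit, to the trade-off $G_\mu$ with*

$$\mu^2=\nu^2\sum_{j>k}\frac1{j!}\Big(\frac{b_0^2}{1+c}\Big)^j .$$

The proof is in Appendix D.3.

## 5 Conclusion

We have determined the limiting membership leakage of DPFMix on high-dimensional Gaussian mixtures, at the recommended order of the mixup degree. Mixing hides the directions of variance well above $1/m$, and ignorance of the other records can hide low-order cumulants. A simple attack recovers everything else. Optimality is proved only under (A1) and (A2). For other data, and for noise-free mixup, we have only lower bounds on the leakage.

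## A Related Works

### A.1 Privacy of Subsampled Sums

Formula (1) comes from the composition limit of Bu et al. (2020). Nasr et al. (2021) show empirically that the worst-case analysis of DP-SGD is nearly attained on crafted datasets. Thudi et al. (2024) give per-instance bounds, which for a single noisy sum depend on the norm of the target's contribution. For Gaussian mixing weights, the data covariance acts exactly as added noise (Lev et al., 2025). The factor $1+m\lambda_i$ in Theorem 3.1 is the counterpart for sparse Bernoulli weights on random data.

### A.2 Membership Inference on Random Data

Sankararaman et al. (2009), Dwork et al. (2015) and Azize and Basu (2025) study tracing from an empirical mean, which corresponds to $k=1$ in (3). Leemann et al. (2023) use the closest threat model. They approximate the trade-off of one noisy minibatch mean and then compose over steps. Huang et al. (2020) describe inner-product attacks on noise-free mixup. We know of no earlier determination of the optimal trade-off for a complete mixup release on random data.

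Our proof uses several classical ideas. Splitting a score between two sources of randomness follows Stam (1959). Identity (8) below is a Bernoulli form of the identity of Chen (1975), used as in Stein (1972). Bounding the derivative of $\Phi^{-1}$ of a probability is a device from Gaussian isoperimetry (Bakry and Ledoux, 1996).

## B Proof of Theorem 3.1

We first reduce to finitely many directions, using the notation of Section 4. Let $\ell_j^-$ and $\ell_j^+$ be the smallest and largest eigenvalues in block $j$.

**Lemma B.1.** *For fixed $J$,*

$$\mathcal M(\ell^+)-o(1)\le\mu_n^2\le\mathcal M(\ell^-)+o(1),\qquad \mathcal M(\ell^-)\le\mathcal M(\ell^+)+\nu^2ue^u/J .$$

*Proof.* Apart from the factor $1/k!$, the summand of $\mu_n^2$ with indices $i_1,\dots,i_k$ is

$$\prod_h\lambda_{i_h}\cdot\Big(\chi n\prod_h\lambda_{i_h}+\nu^{-2}\prod_h(1+m\lambda_{i_h})\Big)^{-1}.$$

The second factor is at most $\nu^2$ and decreases in each eigenvalue. Bound it using the endpoints of the blocks, and recall that each block sum tends to $b^2$. This gives the first claim.

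For the second, note that $\ell_j^-\ge\ell_{j+1}^+$. If $\alpha_J=0$, this gives $w_\alpha(\ell^-)\le w_{(0,\alpha_1,\dots,\alpha_{J-1})}(\ell^+)$. The terms with $\alpha_J\ge1$ sum to at most $\nu^2e^u(1-e^{-u/J})\le\nu^2ue^u/J$. ∎

Write $v=\zeta_0$. Call a sequence of targets *regular* if $s_0$ is a fixed point of the support of its law and

$$|P_jv|\to b\quad(1\le j\le J),\qquad|\Pi v|\to0. \tag{6}$$

**Proposition B.2.** *For regular targets and $0<x<1$, $\ \liminf_n\big[f_n(x)-G_{\sqrt{\mathcal M(\ell^-)}}(x)\big]\ge0$.*

**Proposition B.3.** *For regular targets and $0<x<1$, $\ \limsup_n\big[f_n(x)-G_{\sqrt{\mathcal M(\ell^+)}}(x)\big]\le0$.*

These are proved in Appendices C and D.

*Proof of Theorem 3.1.* We have $\operatorname{Var}|P_jv|^2\le2\|\Sigma\|\operatorname{tr}\Sigma$ and $\mathbb E|\Pi v|^2\le JK\|\Sigma\|$. So (6) holds in probability for each $J$.

Realize all targets on one probability space with a common $s_0$. Every subsequence has a further subsequence on which $\mu_n$ tends to some $\mu$ and (6) holds almost surely for all $J$. Apply Lemma B.1 and the two propositions, and let $J\to\infty$. This gives $f_n(x)\to G_\mu(x)$ for all $0<x<1$, almost surely.

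The functions $f_n$ are monotone with values in $[0,1]$, and $G_\mu$ decreases continuously from $1$ to $0$. The convergence is therefore uniform. ∎

## C Privacy Analysis: Proof of Proposition B.2

### C.1 Likelihood Ratios

Fix regular targets and put $\ell=\ell^-$ and $a_0=\Gamma s_0$. Let $e_j=P_jv/|P_jv|$, and write $\bar z=(\langle e_j,z\rangle)_{j\le J}$ for any vector $z$. By (6), $\overline{\Gamma s}\to0$ uniformly over $s$ in the support.

Since $\Sigma\succeq\sum_j\ell_je_je_j^\top$, we may write

$$\zeta_i=\sum_j\sqrt{\ell_j}\,\xi_{ij}\,e_j+\zeta_i',$$

where $\xi_i\sim\mathcal N(0,I_J)$ and $\zeta_i'$ is an independent Gaussian vector. Let $Z=(s_i,\xi_i,\zeta_i')_{1\le i\le n}$.

Let $H_\alpha$ denote the monic Hermite polynomials on $\mathbb R^J$. They are orthogonal under $\mathcal N(0,I_J)$, with $\mathbb EH_\alpha^2=\alpha!$. Gaussian integration by parts gives $\mathbb E[H_\alpha(\xi)F(\xi)]=\mathbb E\,\partial^\alpha F(\xi)$.

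For a noise vector $N\sim\mathcal N(0,I)$, set $g=\bar N$ and

$$L_z=L_z(N)=e^{\langle z,N\rangle-|z|^2/2},\qquad\text{so that}\qquad \mathbb EF(N+z)=\mathbb E[F(N)L_z].$$

Differentiating in $z$ along the $e_j$ gives $\partial^\alpha L_z=L_zH_\alpha(g-\bar z)$. Hence $\|\partial^\alpha L_z\|_4\le C_\alpha e^{2|z|^2}$. By (A2), $\mathbb Ee^{p|z_1|^2}=O(1)$ as $n\to\infty$, for each fixed $p$.

Averaging over an independent record $z=\Gamma s+\zeta$ defines the following functions of $N$:

$$R_\alpha=\mathbb E_z\,\partial^\alpha L_z,\qquad\Lambda=\mathbb E_sL_{\Gamma s}.$$

They are bounded in $L^4$, and $\mathbb ER_\alpha=0$ for $\alpha\ne0$.

**Lemma C.1.** *For fixed $\alpha$, uniformly over $a=\Gamma s$ with $s$ in the support,*

$$\|\mathbb E_\zeta\,\partial^\alpha L_{a+\zeta}-L_aH_\alpha(g)\|_2\to0 .$$

*In particular, $\|R_\alpha-\Lambda H_\alpha(g)\|_2\to0$.*

*Proof.* We have $\mathbb E[L_zL_{z'}]=e^{\langle z,z'\rangle}$. So $Q(z,z')=\mathbb E[\partial^\alpha L_z\,\partial^\alpha L_{z'}]$ equals $e^{\langle z,z'\rangle}$ times a fixed polynomial in $(\bar z,\bar z')$. Moreover,

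$$\|\mathbb E_\zeta\partial^\alpha L_{a+\zeta}-\partial^\alpha L_a\|_2^2=\mathbb E\big[Q(a+\zeta_1,a+\zeta_2)-2Q(a+\zeta_1,a)+Q(a,a)\big].$$

The variables $\langle\zeta_1,\zeta_2\rangle$, $\langle a,\zeta_i\rangle$ and $\bar\zeta_i$ have second moments $O(\|\Sigma\|)$. The integrand thus tends to zero in probability. It is uniformly integrable by the exponential moment bound. Finally, $\partial^\alpha L_a=L_aH_\alpha(g-\bar a)$ and $\bar a\to0$. ∎

We interpolate between the hypotheses. For $\theta\in[0,1]$, let

$$Y_t=\sum_{i=1}^nB_{ti}z_i+\beta_tz_0+N_t,\qquad\beta_t\sim\mathrm{Bernoulli}(\theta q)\ \text{independently}. \tag{7}$$

The next two lemmas hold for each fixed $\theta$.

### C.2 A Single Row

Consider one row and drop the index $t$. Write $X\approx X'$ if $\mathbb E[X-X'\mid Y,Z]\to0$ in $L^1$.

**Lemma C.2.** *Let $F=\sum_\alpha F_\alpha H_\alpha$ be a fixed real function, square integrable under $\mathcal N(0,I_J)$. Then*

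*(i) $\Lambda F(g)\approx F(g)$ and $L_{a_0}F(g)\approx F(g)$;*

*(ii) $\mathbb E\big[\mathbb E[F(g)\mid Y,Z]^2\mid Z\big]\le\sum_\alpha\alpha!\,F_\alpha^2\,(1+m\ell)^{-\alpha}+o_P(1)$.*

*Proof.* Put $V=m^{-1/2}\sum_iB_i\xi_i$. For $h,h'\in\mathbb R^J$, let

$$\psi=e^{\mathrm i\langle h,g\rangle+\mathrm i\langle h',V\rangle},\qquad\vartheta_i=\langle h,\bar z_i\rangle-\langle h',\xi_i\rangle/\sqrt m .$$

Each $\vartheta_i$ tends to zero in probability. All estimates below are uniform over bounded $h,h'$.

Switching $B_i$ from $1$ to $0$ and replacing $N$ by $N+z_i$ leaves $Y$ unchanged and multiplies $\psi$ by $e^{\mathrm i\vartheta_i}$. The Gaussian change of variables therefore gives the exact identity

$$\mathbb E\big[B_ie^{\mathrm i\vartheta_i}\psi\mid Y,Z\big]=\frac q{1-q}\,\mathbb E\big[(1-B_i)L_{z_i}\psi\mid Y,Z\big]. \tag{8}$$

*Part (i).* Fix a set $\mathcal E$ with $\pi=\mathbb P(s\in\mathcal E)>0$. Multiply (8) by $\mathbf 1\{s_i\in\mathcal E\}/(m\pi)$ and sum over $i$.

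On the left, the factor multiplying $\psi$ has mean $1+o(1)$ and variance $O(1/m)$. On the right, it is an average of $n$ terms that are i.i.d. given $N$. By Lemma C.1 it equals $\mathbb E_s[L_{\Gamma s}\mid s\in\mathcal E]+o_{L^2}(1)$.

Taking $\mathcal E=\mathbb R^K$ gives $\Lambda\psi\approx\psi$. Taking $\mathcal E$ to be a ball of radius $\delta$ about $s_0$ gives a function within $O(\delta)$ of $L_{a_0}$ in $L^2$. Letting $\delta\to0$ after $n\to\infty$ gives $L_{a_0}\psi\approx\psi$.

Trigonometric polynomials are dense in Gaussian $L^2$. By Cauchy–Schwarz, both relations extend from $\psi$ to $F(g)\psi$. This proves (i), and also that $\Lambda g_j\psi\approx g_j\psi$.

*Part (ii).* Put $c_j=\sqrt{m\ell_j}$ and $\rho_j=(1+c_j^2)^{-1/2}$. Multiply (8) by $\xi_{ij}/\sqrt m$ and sum over $i$. On the left, the factor multiplying $\psi$ is

$$V_j+m^{-1/2}\sum_iB_i\xi_{ij}(e^{\mathrm i\vartheta_i}-1).$$

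The second term has variance at most $\mathbb E\,\xi_{1j}^2|e^{\mathrm i\vartheta_1}-1|^2=o(1)$. By integration by parts, its mean is $\mathrm i(c_jh_j-h_j')\,\mathbb Ee^{\mathrm i\vartheta_1}$.

On the right, the factor has conditional mean $c_jR_{1_j}$ given $N$, where $1_j$ is the $j$-th unit multi-index. Its mean squared deviation from this is $O(nq^2/m)=O(q)$.

Multiply by $\rho_j$, and use Lemma C.1 together with $\Lambda g_j\psi\approx g_j\psi$. We obtain

$$\rho_j\big[V_j-c_jg_j-\mathrm i(h_j'-c_jh_j)\big]\psi\approx0. \tag{9}$$

Rotate $(g,V)$ to $A_j=\rho_j(g_j+c_jV_j)$ and $W_j=\rho_j(V_j-c_jg_j)$. In these coordinates, (9) says that

$$(W_j-\mathrm i\omega_j)\,e^{\mathrm i\langle\omega',A\rangle+\mathrm i\langle\omega,W\rangle}\approx0$$

uniformly over bounded $\omega,\omega'$. The derivative in $r$ of $e^{r^2|\omega|^2/2+\mathrm i\langle\omega',A\rangle+\mathrm ir\langle\omega,W\rangle}$ is a bounded linear combination of such expressions. Integrating over $0\le r\le1$ yields

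$$e^{\mathrm i\langle\omega',A\rangle+\mathrm i\langle\omega,W\rangle}\approx e^{-|\omega|^2/2}e^{\mathrm i\langle\omega',A\rangle}.$$

Now $g_j=\rho_jA_j-\sqrt{1-\rho_j^2}\,W_j$. So for a trigonometric polynomial $F$ we have $F(g)\approx(U_\rho F)(A)$, where

$$U_\rho F(x)=\mathbb EF\big(\rho x+\sqrt{1-\rho^2}\,\xi\big)$$

and products are coordinatewise. Both sides are bounded, so the conditional expectation of their difference also tends to zero in $L^2$.

Given $Z$, the vector $V$ has mean $O_P(\sqrt q)$ and covariance $I+o_P(1)$. Its Lyapunov sum of third moments is $O_P(m^{-1/2})$. Hence the conditional law of $(g,V)$ tends to $\mathcal N(0,I_{2J})$ in probability.

By Jensen's inequality, the left side of (ii) is therefore at most $\|U_\rho F\|_2^2+o_P(1)$. Since $U_\rho H_\alpha=\rho^\alpha H_\alpha$, this is (ii) for trigonometric polynomials. The square roots of the left side and of $\|U_\rho F\|_2^2$ are $1$-Lipschitz in $F\in L^2$, so density completes the proof. ∎

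### C.3 Masking by the Other Records

Now $Y$ denotes all $T$ rows. The next lemma exchanges a statistic of the noise for a statistic of the dataset.

**Lemma C.3.** *Let $\alpha\ne0$ satisfy $\liminf n\ell^\alpha>0$, and put $D_\alpha=(n\ell^{\alpha/2})^{-1}\sum_iH_\alpha(\xi_i)$. Uniformly over measurable $\phi$ with values in $[0,1]$,*

$$\mathbb E[\phi(Y)D_\alpha]=\mathbb E\Big[\phi(Y)\,q\sum_tR_\alpha(N_t)\Big]+o(1).$$

*Proof.* Choose $j$ with $\alpha_j\ge1$ and put $\alpha'=\alpha-1_j$. Given $Z$, each row is a mixture, with weights $1-q$ and $q$, of the row without record $i$ and its translate by $z_i$. The derivative of $\mathbb E[\phi\mid Z]$ with respect to $z_i$ in direction $e_j$ is thus

$$q\sum_t\mathbb E\Big[\phi\,\frac{1-B_{ti}}{1-q}\,\partial^{1_j}L_{z_i}(N_t)\,\Big|\,Z\Big].$$

Integrating by parts once in $\xi_{ij}$ gives

$$\mathbb E[\phi D_\alpha]=\mathbb E\Big[\phi\,\frac qn\sum_{t,i}X_{ti}\Big],\qquad X_{ti}=\ell^{-\alpha'/2}H_{\alpha'}(\xi_i)\,\frac{1-B_{ti}}{1-q}\,\partial^{1_j}L_{z_i}(N_t).$$

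The moment bounds of Appendix C.1 give $\mathbb EX_{ti}^2=O(\ell^{-\alpha'})$. Integrating the factor $H_{\alpha'}$ by parts gives $\mathbb E[X_{ti}\mid N_t]=R_\alpha(N_t)$.

The variables $X_{ti}-R_\alpha(N_t)$ are pairwise orthogonal. For different $i$, they are independent and centered given all the noise vectors. For different $t$, integrate over $N_t$ and use $\mathbb E_N\,\partial^{1_j}L_z=\mathbb ER_\alpha=0$. Therefore

$$\mathbb E\Big(\frac qn\sum_{t,i}X_{ti}-q\sum_tR_\alpha(N_t)\Big)^2=O\Big(\frac{q^2T}{n\ell^{\alpha'}}\Big)=O\Big(\frac{\ell_j}{n\ell^\alpha}\Big).$$

This tends to zero because $\ell_j\le\|\Sigma\|\to0$. ∎

### C.4 Combining the Rows

It suffices to argue along a subsequence on which, for every $\alpha\ne0$,

$$\chi n\ell^\alpha\to r_\alpha\in[0,\infty],\qquad\nu^{-2}(1+m\ell)^\alpha\to r_\alpha'\in(0,\infty].$$

Let $\phi=\phi_n$ be optimal tests with type I error exactly $x$. Let $p_n(\theta)=\mathbb E\phi$ under (7), so that $p_n(0)=x$ and $p_n(1)=1-f_n(x)$.

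**Step 1: the derivative.** Differentiating the law of the $\beta_t$ and translating $N_t$ gives

$$p_n'(\theta)=\mathbb E\Big[\phi\,q\sum_t\frac{1-\beta_t}{1-\theta q}\big(L_{z_0}(N_t)-1\big)\Big].$$

The summands are independent and centered, with bounded variance. Hence $p_n'$ is bounded uniformly in $n$ and $\theta$. Replacing each fraction by one changes the right side by $O(\sqrt{Tq^3})=o(1)$.

**Step 2: splitting the score.** Fix $k_0$. Set $\tau_\alpha=0$ if $|\alpha|>k_0$ or $r_\alpha=0$, and interpret $\tau_\alpha^2/r_\alpha$ as zero in these cases. Otherwise choose $\tau_\alpha\in[0,1]$ to minimize

$$\frac{\tau_\alpha^2}{r_\alpha}+\frac{(1-\tau_\alpha)^2}{r_\alpha'}.$$

For every $|\alpha|\le k_0$, the resulting value is $1/(r_\alpha+r_\alpha')=\lim w_\alpha(\ell)$. Define

$$D=\sum_{\alpha\ne0}\tau_\alpha\frac{b^{|\alpha|}}{\alpha!}D_\alpha,\qquad R=L_{z_0}-1-\sum_{\alpha\ne0}\tau_\alpha\frac{b^{|\alpha|}}{\alpha!}R_\alpha,\qquad \tilde R_t=\mathbb E[R(N_t)\mid Y_t,Z].$$

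The rows are independent given $Z$, so Lemma C.3 gives

$$p_n'(\theta)=\mathbb E\Big[\phi\Big(D+q\sum_t\tilde R_t\Big)\Big]+o(1). \tag{10}$$

For the informed attacker all $\tau_\alpha$ vanish. Lemma C.3 is then not needed, and (10) holds for tests that depend on $Z$.

**Step 3: the limit law.** The variable $D$ is a function of $Z$. By the central limit theorem it tends to $\mathcal N(0,\mu_1^2)$, where

$$\mu_1^2=\sum_{\alpha\ne0}\frac{b^{2|\alpha|}}{\alpha!}\frac{\tau_\alpha^2}{r_\alpha}.$$

Given $Z$, the $\tilde R_t$ are i.i.d. and centered, with fourth moments bounded uniformly in $Z$. By (6),

$$L_{z_0}=L_{a_0}L_ve^{-\langle a_0,v\rangle}=L_{a_0}\sum_\alpha\frac{b^{|\alpha|}}{\alpha!}H_\alpha(g)+o_{L^2}(1).$$

Lemmas C.1 and C.2(i) thus give $R\approx F(g)$ with $F=\sum_{\alpha\ne0}(1-\tau_\alpha)b^{|\alpha|}H_\alpha/\alpha!$. The $L^4$ bounds upgrade this approximation from $L^1$ to $L^2$. By Lemma C.2(ii),

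$$Tq^2\,\mathbb E[\tilde R_1^2\mid Z]\le\mu_2^2+o_P(1),\qquad\mu_2^2=\sum_{\alpha\ne0}\frac{b^{2|\alpha|}}{\alpha!}\frac{(1-\tau_\alpha)^2}{r_\alpha'}.$$

Add to $D+q\sum_t\tilde R_t$ an independent standard normal variable multiplied by $(\mu_2^2-Tq^2\mathbb E[\tilde R_1^2\mid Z])_+^{1/2}$. Call the sum $S_n$. This does not change the expectation in (10).

By Taylor expansion, the conditional characteristic function of $S_n-D$ given $Z$ tends in probability to that of $\mathcal N(0,\mu_2^2)$. Hence $S_n$ tends in law to $\mathcal N(0,\bar\mu^2)$, with bounded second moments, where

$$\bar\mu^2=\mu_1^2+\mu_2^2\le\lim\mathcal M(\ell)+\nu^2\sum_{k>k_0}\frac{u^k}{k!}.$$

**Step 4: integration.** Put $\mathcal I=\Phi'\circ\Phi^{-1}$. If $X$ is standard normal and $0\le\phi\le1$, then $|\mathbb E\phi X|\le\mathcal I(\mathbb E\phi)$, because the extreme cases are indicators of half-lines in $X$. We can couple $S_n$ with $\bar\mu X$ so that their difference tends to zero in $L^1$. Therefore, for each $\theta$,

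$$|p_n'(\theta)|\le\bar\mu\,\mathcal I(p_n(\theta))+o(1).$$

The $p_n$ are uniformly Lipschitz, so a subsequence converges uniformly to some $p$. Integrating the last inequality with dominated convergence shows that $|p'|\le\bar\mu\,\mathcal I(p)$ almost everywhere. Thus $\Phi^{-1}\circ p$ is $\bar\mu$-Lipschitz, and

$$1-p(1)\ge1-\Phi(\Phi^{-1}(x)+\bar\mu)=G_{\bar\mu}(x).$$

Letting $k_0\to\infty$ proves Proposition B.2. ∎

## D Analysis of the Cumulant Attack

### D.1 Sample Cumulants

**Lemma D.1.** *Let $y_1,\dots,y_T$ be i.i.d. in $\mathbb R^J$, with a law depending on $T$. Suppose that all its cumulants $k_\alpha$ converge to those of $\mathcal N(0,\operatorname{diag}(\varsigma))$, where each $\varsigma_j>0$. Let $\hat k_\alpha$ be the $k$-statistics. Then any finite family of the variables $\sqrt T(\hat k_\alpha-k_\alpha)$ converges in law to independent $\mathcal N(0,\alpha!\,\varsigma^\alpha)$ variables.*

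*Proof.* A cumulant is a polynomial in moments. Its $k$-statistic replaces each product of moments by an average over distinct observations, so it is a U-statistic with a fixed polynomial kernel. The decomposition of Hoeffding (1948) gives

$$\hat k_\alpha-k_\alpha=\frac1T\sum_t\iota_\alpha(y_t)+O_{L^2}(1/T),$$

where $\iota_\alpha$ is the influence function of the cumulant. Differentiating the cumulant generating function with respect to the law gives the formal identity

$$\sum_{\alpha\ne0}\frac{\omega^\alpha}{\alpha!}\iota_\alpha(y)=\frac{e^{\langle\omega,y\rangle}}{\mathbb Ee^{\langle\omega,y_1\rangle}}-1 .$$

So the coefficients of the polynomial $\iota_\alpha$ converge to those of $\varsigma^{\alpha/2}H_\alpha(y/\sqrt\varsigma)$. Convergence of all moments, Hermite orthogonality and Lyapunov's theorem give the claim. ∎

### D.2 Proof of Proposition B.3

Use the notation of Algorithm 1. The $e_j'$ lie in different spectral blocks and are orthogonal to the range of $\Gamma$. Hence $y_t=\sum_iB_{ti}x_i+g_t$ with $g_t\sim\mathcal N(0,I_J)$. The vectors $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,\operatorname{diag}\ell)$, with $\ell_j\le\ell_j^+$. By (6), $x_0\to(b,\dots,b)$.

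Pass to a subsequence on which the set $\mathcal A$ of indices used in step 4 is constant. Discard the coordinates that occur in no $\alpha\in\mathcal A$. Since $w_\alpha\ge\varepsilon$ on $\mathcal A$, the remaining $m\ell_j$ are bounded, as are $\chi n\ell^\alpha$ for $\alpha\in\mathcal A$. We may assume that they all converge.

Given the records, the cumulant of order $\alpha$ of $y_t-g_t$ is $\kappa_{|\alpha|}p_\alpha$. Here $p_\alpha=\sum_ix_i^\alpha$ runs over the records present. The target contributes $O(q)$ to each cumulant. The other records contribute:

- $O_P(\sqrt q)$ at order one;
- $\operatorname{diag}(m\ell)+o_P(1)$ at order two;
- $O_P(m^{1-k/2})$ at order $k\ge3$.

Lemma D.1 therefore applies conditionally, under either hypothesis, along subsequences on which these estimates converge almost surely. Since $\kappa_k\sqrt T\to\nu$, the errors $\hat p_\alpha-p_\alpha$ tend to independent centered normal variables with variances $\alpha!\lim\nu^{-2}(1+m\ell)^\alpha$. This conditional limit does not depend on the records.

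We have $h_\alpha(x)=x^\alpha$ plus lower-order terms whose coefficients tend to zero. For the blind attacker it follows that

$$\hat h_\alpha=b^{|\alpha|}\mathbf 1_{H_1}+\sum_{i=1}^nh_\alpha(x_i)+(\hat p_\alpha-p_\alpha)+o_P(1).$$

For the informed attacker, the sum over $i$ is absent.

Writing $x_{ij}=\sqrt{\ell_j}\,\xi_{ij}$ gives $h_\alpha(x_i)=\ell^{\alpha/2}H_\alpha(\xi_i)$. In the blind case the sums over $i$ thus tend to independent centered normal variables with variances $\alpha!\lim n\ell^\alpha$. In both cases, the $\hat h_\alpha$ with $\alpha\in\mathcal A$ tend to independent variables with laws

$$\mathcal N\big(b^{|\alpha|}\mathbf 1_{H_1},\ \alpha!/\lim w_\alpha(\ell)\big).$$

The test statistic therefore tends to $\mathcal N(0,M)$ under $H_0$ and to $\mathcal N(M,M)$ under $H_1$, where

$$M=\lim\sum_{\alpha\in\mathcal A}\frac{b^{2|\alpha|}}{\alpha!}w_\alpha(\ell)\ \ge\ \limsup\mathcal M(\ell^+)-\varepsilon e^u-\nu^2\sum_{k>k_0}\frac{u^k}{k!}.$$

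Thresholding attains $G_{\sqrt M}$ in the limit. If $\mathcal A$ is empty, random guessing does so. Letting $\varepsilon\to0$ and $k_0\to\infty$ completes the proof. ∎

### D.3 Proof of Proposition 4.1

Put $y_t=\langle e,Y_t\rangle$. The assumptions imply $\max_{i\ge1}|x_i|\to0$. Under either hypothesis, the variance of $y_t$ tends to $1+c$. Each higher cumulant is

$$O\Big(q+\max_{i\ge1}|x_i|\cdot q\sum_{i\ge1}x_i^2\Big)=o(1).$$

The $k$-statistics of order at least two are translation invariant, so Lemma D.1 applies to them after centering.

For $j>k$ we have $\sum_{i\ge1}x_i^j\to0$. Hence $\hat p_{k+1},\dots,\hat p_{k_0}$ tend to independent variables with laws $\mathcal N(b_0^j\mathbf 1_{H_1},\,j!(1+c)^j/\nu^2)$. Thresholding

$$\sum_{k<j\le k_0}\frac{b_0^j\,\hat p_j}{j!\,(1+c)^j}$$

attains the stated series truncated at $k_0$. Let $k_0\to\infty$. ∎
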